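# Tandems of Exact Affine $g^x$-Servers: Packet Pairs Determine Every Departure Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a time-sensitive network (TSN), a store-and-forward link and a standalone credit-based shaper (CBS) are exact $g^x$-servers with affine $g$ and $x$. When packet lengths vary, a path of such servers does not reduce to its bottleneck, and the order of its hops matters. This paper asks how much of the path can be seen from its two ends. We consider one FIFO flow whose packet lengths range over an interval and whose queues no other traffic joins. Two constants and one convex piecewise linear function are shown to give every departure time exactly. As a result, two paths with any numbers of hops agree on all inputs if and only if they agree on all pairs of simultaneously arriving packets. For highest-priority CBS queues with lower-priority interference, the same holds for the latest possible departure times. We also find the unique smallest idle slopes that delay no packet. When packets may be arbitrarily short, we obtain closed forms for the largest lateness of one path relative to another, and for the smallest token bucket that can be inserted at a given point without any effect.

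## I. Introduction

Time-Sensitive Networking (TSN) bounds the latency of Ethernet traffic by combining priorities with shapers, among them the credit-based shaper (CBS) [2]. A switch forwards a packet only after its last bit has arrived. Jiang [1] pointed out that several service models used for TSNs neglect this packetization effect. He introduced the $g^x$-server, which treats the length of the departing packet separately from the traffic ahead of it, and proved that a standalone CBS satisfies this model *with equality*. His analysis concerns single nodes.

Network calculus passes from nodes to paths by concatenation [3], [4]. In the fluid model, latency-rate servers commute and collapse to one rate and one latency, so an end-to-end observer can learn no more than that [5]. A similar exact reduction holds for constant service times, and hence for packets of equal length [6], [7]. For variable lengths, the concatenation results for guaranteed rate servers [8] and $g$-servers [3] give only upper bounds on a path of links or CBS queues. The same is true of the length-aware nodal results [9], [10]. The exact departure times on such a path are longest paths in a grid with a row per hop and a column per packet, as in proportionate flow shops [11]. The two-packet case underlies packet pair probing [12], also with unequal lengths [13], [14].

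In this paper, we ask: *when do two tandems of such exact servers produce the same departure times for every input?* To our knowledge, this question has not been studied for variable-length packets. The internal state of a tandem has one coordinate per hop, so longer paths might be expected to need longer test inputs. We prove that two packets always suffice.

The proof solves the grid problem with a concave envelope. This device is known in combinatorial optimization. It underlies the sequencing of chains of jobs [15] and the solution of the contest problem [16] on shortest monotone grid paths. What we add is the resulting classification and comparison of packet paths, and their consequences for shaping. For a flow that has its queues to itself, the paper gives:

- An exact concatenation formula for affine $g^x$-servers, which also gives the latest departure times of highest-priority CBS queues under lower-priority traffic, cf. Theorem 1 and Proposition 1;
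- A complete invariant of a tandem, measured by packet pairs, cf. Theorem 2 and Corollary 1;
- The largest lateness of one tandem relative to another, exact when packets may be arbitrarily short, cf. Theorem 3;
- The best $x$ function of a path at its bottleneck rate, and the smallest idle slopes that delay no packet, cf. Theorems 4 and 5;
- For arbitrarily short packets, the smallest token bucket that delays no packet, and the fastest division of a message into $N$ packets of unrestricted lengths over a path of links, cf. Theorems 6 and 7.

Section II describes the model, and Section III collects the nodal results that we use. Section IV shows by counterexamples how packetization affects concatenation. Section V proves the main results, Section VI applies them, and Section VII concludes.

## II. Shapers in TSNs, and System Model

### A. Shapers

*1) Credit-based shaper (CBS):* A CBS queue on a link of rate $c$ has an idle slope $0<I\le c$ and a credit, initially zero. It may start a packet only when the credit is nonnegative. The credit falls at rate $c-I$ while the queue transmits. At other times it rises at rate $I$ if packets are waiting or if it is negative. An empty queue loses any positive credit. The CBS is *standalone* if no other queue uses the link. A plain link is the standalone case with $I=c$.

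*2) Length rate quotient (LRQ) shaper:* After releasing a packet of length $l$, an LRQ shaper of rate $r$ releases nothing for a time $l/r$ [17].

*3) Token-bucket shaper:* A bucket of size $b$, initially full, is filled at rate $r$. The head packet leaves as soon as the bucket holds its length in tokens, and it removes them.

### B. System Model

One flow, possibly an aggregate, crosses hops $1,\dots,H$. Its queues are FIFO, lossless and initially empty, and no other traffic joins them. All times refer to the last bit of a packet.

An *input* is a finite sequence of packets with arrival times $0\le a(1)\le\dots\le a(N)$ and lengths $l(n)$ in
$$\mathcal L=[l^m,l^M]\cap(0,\infty),\qquad 0\le l^m<l^M<\infty .$$
Thus $l^m=0$ means that packets may be arbitrarily short. Packet $n$ leaves the system under consideration at time $d(n)$. A *batch* is an input whose packets all arrive at time $0$. The *pair* $(u,w)$ is the batch with two packets, of lengths $l(1)=u$ and $l(2)=w$.

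### C. Additional Notation

As in [1], $L(n)=\sum_{k<n}l(k)$ and $L(m,n)=L(n)-L(m)$. We write $(y)^+=\max\{y,0\}$. The possible relative changes of length form the set
$$\Theta=\{w/u-1:\ u,w\in\mathcal L\}.$$
It equals $[l^m/l^M-1,\ l^M/l^m-1]$ if $l^m>0$, and $(-1,\infty)$ if $l^m=0$. In both cases it is an interval with $0$ in its interior.

## III. Network Calculus Basics

### A. Nodal Models

**Definition 1** ([1]). For nonnegative nondecreasing functions $g$ and $x$, a system is a *$g^x$-server* if every input satisfies
$$d(n)\le\max_{1\le m\le n}\{a(m)+g(L(m,n))\}+x(l(n)).\tag{1}$$
It is *exact* if equality always holds.

**Definition 2.** A $g^x$-server is *affine*, with parameters $(p,q,e)$, if $g(v)=pv+e$ and $x(v)=qv$, where $p>0$, $0\le q\le p$ and $e\ge0$.

We use two results of [1].

- A standalone CBS is an exact affine server with parameters $(1/I,\,1/c,\,0)$ [1, Theorem 4].
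- A CBS queue at the highest non-preemptive priority is an affine server with parameters $(1/I,\,1/c,\,l^{M_l}/c)$, where $l^{M_l}$ is the maximum lower-priority packet length [1, Theorem 5].

An LRQ shaper is exact with parameters $(1/r,0,0)$, and a constant propagation delay adds to $e$. Since $q\le p$, an exact affine server preserves the packet order.

A token-bucket shaper with $b\ge l^M$ is not affine. Its output is [18]
$$d(n)=\max_{1\le m\le n}\{a(m)+(L(m,n+1)-b)^+/r\}.\tag{2}$$

### B. Tandems

A *tandem* means a sequence of $H\ge1$ exact affine servers, with parameters $(p_j,q_j,e_j)$. Define
$$E=\sum_{j=1}^He_j,\qquad Z_j=\sum_{i=j}^Hq_i,\qquad Q=Z_1,\qquad p^*=\max_jp_j,$$
with $Z_{H+1}=0$. The bottleneck rate is $1/p^*$. Substituting the equality (1) of each hop into that of the next gives
$$d(n)=E+\max_{1\le m\le n}\{a(m)+K(m,n)\},\tag{3}$$
$$K(m,n)=\max_{m=k_0\le k_1\le\dots\le k_H=n}\ \sum_{j=1}^H\big[p_jL(k_{j-1},k_j)+q_jl(k_j)\big].\tag{4}$$
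Lowering $k_0$ cannot decrease the sum in (4). So a batch has $d(n)=E+K(1,n)$.

If the hops are affine but not exact, the same substitution gives (3) as an upper bound. For CBS with lower-priority traffic, this bound is sharp for each input and each packet. The proof is in Appendix A.

**Proposition 1.** *Let hop $j$ be a highest-priority CBS queue with idle slope $I_j$ on a link of rate $c_j$. Suppose lower-priority packets of length up to $l_j^{M_l}$ may arrive there at any time, independently of the other hops. For every input and every $n$, the supremum of the departure time of packet $n$ over all lower-priority traffic is given by (3), with*
$$(p_j,q_j,e_j)=(1/I_j,\ 1/c_j,\ l_j^{M_l}/c_j).$$

We call this supremum the *latest departure time*. By Proposition 1, Theorems 1–3 below also apply to the latest departure times of such paths.

## IV. Impact of Packetization on Concatenation

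### A. A Pair of Packets

Send the pair $(u,w)$ through a tandem. The first packet never waits. For the second, the indices in (4) step from $1$ to $2$ at a single hop $j$, and the sum is $(Q-Z_j)u+p_ju+Z_jw$. This suggests the following definition and proves Proposition 2. For links, the calculation is familiar from [13], [14].

**Definition 3.** The *gap function* of a tandem is
$$\psi(\theta)=\max_{1\le j\le H}\{p_j+Z_j\theta\}.$$

We call $p_j+Z_j\theta$ the *line* of hop $j$. The function $\psi$ is convex and piecewise linear, with slopes in $[0,Q]$. It satisfies $\psi(0)=p^*$, and $\psi(\theta)/\theta\to Q$ as $\theta\to\infty$.

**Proposition 2.** *For the pair $(u,w)$,*
$$d(1)=E+Qu,\qquad d(2)-d(1)=u\,\psi(w/u-1).$$

### B. Counterexamples

Consider two links of different rates. Near $\theta=0$, the gap function is the line of the slower link. Its slope is $Q$ if that link comes first, and is smaller otherwise. Some pair therefore distinguishes the two orders.

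Next, suppose that a tandem is an exact $g^x$-server, for arbitrary functions $g$ and $x$. The pair $(u,w)$ then has $d(1)=g(0)+x(u)$ and $d(2)=g(u)+x(w)$. By Proposition 2, $x(w)-x(u)=Q(w-u)$, and so
$$u\,\psi(w/u-1)=g(u)-g(0)+Q(w-u).$$
Taking $w=u$ gives $g(u)-g(0)=p^*u$. Hence $\psi(\theta)=p^*+Q\theta$ on $\Theta$. However, two identical CBS hops have $\psi(\theta)=p^*+Q\theta/2$ for $\theta<0$. This proves Proposition 3.

**Proposition 3.** *Two links of different rates do not commute. Two identical standalone CBS hops in tandem are not an exact $g^x$-server for any $g$ and $x$.*

### C. Implication

An exact path model must therefore be richer than the nodal one. It also cannot be obtained by adding up the gaps of consecutive pairs. On two links of rate $1$, the pair $(1,2)$ leaves with a gap of $3$. In the batch with lengths $(2,1,2)$, the last two packets leave with a gap of $2$, because the first packet has held back the second. The next section describes this memory exactly.

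## V. Exact Concatenation

### A. The Envelope Formula

For $m\le n$, plot the points $(L(k),l(k))$ for $k=m,\dots,n$. Their *envelope* $\lambda$ is the least concave function on $[L(m),L(n)]$ that lies on or above all of them. Its graph is a polygonal line from the first point to the last, and its vertices are among the points.

An edge from packet $i$ to packet $k$ has slope $(l(k)-l(i))/L(i,k)$. Since $L(i,k)\ge l(i)$,
$$\text{this slope lies between } 0 \text{ and } l(k)/l(i)-1.\tag{5}$$
In particular, every slope of $\lambda$ belongs to $\Theta$. We write $\dot\lambda$ for the slope.

**Theorem 1.** *For every tandem and every input, the departure times are given by (3) with*
$$K(m,n)=Q\,l(m)+\int_{L(m)}^{L(n)}\psi(\dot\lambda(v))\,dv,\tag{6}$$
*where $\lambda$ is the envelope of packets $m,\dots,n$.*

*Proof.* The case $m=n$ is immediate, so let $m<n$. Since $q_j=Z_j-Z_{j+1}$, any numbers $y_0,\dots,y_H$ satisfy
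$$\sum_{j=1}^Hq_jy_j=Qy_0+\sum_{j=1}^HZ_j(y_j-y_{j-1}).$$
Fix indices $k_j$ as in (4) and take $y_j=\lambda(L(k_j))$. Then $y_j\ge l(k_j)$ and $y_0=l(m)$. Therefore
$$\begin{aligned}
\sum_j\big[p_jL(k_{j-1},k_j)+q_jl(k_j)\big]
&\le\sum_j\big[p_jL(k_{j-1},k_j)+q_jy_j\big]\\
&=Q\,l(m)+\sum_j\int_{L(k_{j-1})}^{L(k_j)}\big(p_j+Z_j\dot\lambda(v)\big)\,dv\\
&\le Q\,l(m)+\int_{L(m)}^{L(n)}\psi(\dot\lambda(v))\,dv .
\end{aligned}$$

It remains to choose indices for which both inequalities are equalities. Let the edges of $\lambda$, from left to right, have slopes $\theta_1>\theta_2>\cdots$. Let $j_i$ be the first hop whose line attains $\psi(\theta_i)$.

The line of any hop $j<j_i$ is strictly below that of $j_i$ at $\theta_i$. Since $Z_j\ge Z_{j_i}$, it is also strictly below at every smaller $\theta$. Hence $j_1\le j_2\le\cdots$.

Let $k_j$ be the packet at the right end of the last edge with $j_i\le j$, and let $k_j=m$ if there is no such edge. Then $m=k_0\le\dots\le k_H=n$. Every $k_j$ is a vertex of $\lambda$, so the first inequality is an equality. The interval $[L(k_{j-1}),L(k_j)]$ consists of the edges with $j_i=j$, so the second is one too. ∎

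A path is thus described exactly by the triple $(E,Q,\psi)$. By Definition 3, following it with a path $(E',Q',\psi')$ gives the triple
$$\big(E+E',\ \ Q+Q',\ \ \max\{\psi(\theta)+Q'\theta,\ \psi'(\theta)\}\big).$$
Here and below, a prime denotes a second tandem. For packets of equal length, $\dot\lambda=0$ and only $\psi(0)=p^*$ matters, which recovers the single-server case of the reduction in [6], [7].

### B. Equivalence of Tandems

**Theorem 2.** *For two tandems, with any numbers of hops, the following are equivalent:*

*(i) they give the same departure times for every input;*

*(ii) they give the same departure times for every pair;*

*(iii) $E=E'$, $Q=Q'$, and $\psi=\psi'$ on $\Theta$.*

*Moreover, if $E=E'$ and $Q=Q'$, then $d(n)\le d'(n)$ for every input and every $n$ if and only if $\psi\le\psi'$ on $\Theta$.*

*Proof.* Clearly (i) implies (ii). Assume (ii). By Proposition 2, $E+Qu=E'+Q'u$ for all $u\in\mathcal L$. Since $\mathcal L$ has more than one element, $E=E'$ and $Q=Q'$. The gaps then give $\psi=\psi'$ on $\Theta$, which is (iii).

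The envelope in (6) depends only on the input, and by (5) its slopes lie in $\Theta$. So (iii) implies (i).

In the last statement, necessity follows in the same way from Proposition 2, and sufficiency from (3), (5) and (6). ∎

Call a hop *visible* if its line coincides with $\psi$ on a subinterval of $\Theta$ of positive length. Theorem 2 says that the two ends of a path see $E$, $Q$ and the values $(p_j,Z_j)$ of the visible hops, and nothing else.

For example, suppose that the first and last hops are both bottlenecks. Their two lines then dominate all the others. The hops between them can be permuted without changing any departure time. At the other extreme, an arbitrarily long path can be fully visible.

**Corollary 1.** *Consider links of rates $c_1,\dots,c_H$ such that the numbers $\tau_j=c_j/c_{j+1}-1$ are strictly decreasing and lie in the interior of $\Theta$. Any tandem of links with the same response to all pairs has the same number of links, with the same rates in the same order.*

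*Proof.* The line of hop $j$ minus that of hop $j+1$ equals $(\theta-\tau_j)/c_j$. So hop $j$ attains $\psi$ on $(\tau_j,\tau_{j-1})$, where $\tau_0=\infty$ and $\tau_H=-\infty$. Every hop is therefore visible.

By Theorem 2, the other tandem has, for each $j$, a link with the same line as hop $j$. These $H$ links have rates $c_j$, and their order is fixed by the distinct values $Z_j$. Their reciprocal rates already sum to $Q=Q'$, so there is no further link. ∎

The rates $c_j=\exp(\epsilon j^2)$ satisfy the hypothesis for any $H$ if $\epsilon>0$ is small enough. So even a narrow range of packet lengths can reveal arbitrarily many hops.

### C. Comparison

When $Q\ne Q'$, being earlier on all pairs does not imply being earlier on all inputs. A short path with a slow bottleneck can win on pairs and lose on long batches. We therefore define the *lateness* of one tandem relative to another as
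$$\Lambda=\sup\{d(n)-d'(n)\},$$
where the supremum is over all inputs and all $n$. Let $\delta=\psi-\psi'$ and
$$A=\sup_{\theta>0}\frac{\delta(\theta)}{\theta},\qquad B=\sup_{-1<\theta<0}\frac{(\delta(\theta))^+}{|\theta|}.$$
If $\delta(0)\le0$, both are finite, because $\delta$ is Lipschitz. Letting $\theta\to\infty$ shows that $A\ge Q-Q'$.

**Theorem 3.** *If $\delta(0)>0$, then $\Lambda=\infty$. Otherwise,*
$$\Lambda\le E-E'+l^M(A+B)^+,\tag{7}$$
*with equality when $l^m=0$.*

*Proof.* For a batch of $N$ packets of length $l^M$, Theorem 1 shows that $d(N)-d'(N)$ is a constant plus $(N-1)l^M\delta(0)$. This proves the first claim.

Now let $\delta(0)\le0$, so that $\delta(\theta)\le A(\theta)^++B(-\theta)^+$ on $\Theta$. Fix $m\le n$, and let $u$ be the largest length among packets $m,\dots,n$. Their envelope rises by $u-l(m)$ in total and falls by $u-l(n)$. By (6), $A\ge Q-Q'$ and $B\ge0$,
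$$\begin{aligned}
K(m,n)-K'(m,n)&\le(Q-Q')l(m)+A(u-l(m))+B(u-l(n))\\
&\le(A+B)u\ \le\ (A+B)^+l^M .
\end{aligned}$$
Together with (3), this gives (7).

Suppose that $l^m=0$. Choose $\theta_1>0$, $\theta_2\in(-1,0)$ and integers $i,k\ge0$. Send the batch with lengths
$$l^M(1+\theta_1)^{-i},\ \dots,\ l^M(1+\theta_1)^{-1},\ l^M,\ l^M(1+\theta_2),\ \dots,\ l^M(1+\theta_2)^k .$$
The slope between consecutive points is $l(n+1)/l(n)-1$. So the envelope rises with slope $\theta_1$ and then falls with slope $\theta_2$. For the last packet $N$, Theorem 1 gives
$$d(N)-d'(N)=E-E'+(Q-Q')l(1)+(l^M-l(1))\frac{\delta(\theta_1)}{\theta_1}+(l^M-l(N))\frac{\delta(\theta_2)}{|\theta_2|}.$$
Let $i\to\infty$. Let $k\to\infty$ if $\delta(\theta_2)>0$, and take $k=0$ otherwise. Taking suprema over $\theta_1$ and $\theta_2$ gives $\Lambda\ge E-E'+l^M(A+B)$. A single packet whose length tends to zero gives $\Lambda\ge E-E'$. ∎

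**Corollary 2.** *Let $l^m=0$ and $E=E'$. The first tandem is never later than the second if and only if there is an $s\ge0$ such that $\psi(\theta)+s\theta\le\psi'(\theta)$ for all $\theta>-1$.*

*Proof.* The conditions on $s$ say exactly that $\delta(0)\le0$ and $B\le s\le-A$. Such an $s$ exists if and only if $\delta(0)\le0$ and $A+B\le0$. Now apply Theorem 3. ∎

Adding $s\theta$ to $\psi$ translates all the points $(Z_j,p_j)$ by $s$ along the first axis. Corollary 2 is thus analogous to Lutwak's mixed-volume criterion for one convex body to fit inside another after translation [19].

## VI. Service Bounds and Shaping on TSN Paths

As a running example, take a 100 Mb/s link followed by three 1 Gb/s links, with $E=0$ and $l^m\le l^M/4$. In nanoseconds per bit,
$$p=q=(10,1,1,1),\qquad Z=(13,3,2,1),\qquad\psi(\theta)=\max\{10+13\theta,\ 1+\theta\}.$$
The two visible lines cross at $\theta=-3/4$.

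### A. Service and Delay Bounds

By Proposition 3, concatenation does not preserve exactness. It does preserve the $g^x$-server inequality, and the best $x$ can be read from the pairs $(l^M,w)$.

**Theorem 4.** *Consider a path of affine $g^x$-servers, exact or not.*

*(i) The path is a $g^x$-server with*
$$g(v)=p^*v+E,\qquad x(w)=l^M\big[Q-p^*+\psi(w/l^M-1)\big].$$
*For exact hops and this $g$, no value $x(w)$ with $w\in\mathcal L$ can be lowered.*

*(ii) Suppose that $L(m,n+1)\le\sigma+\rho\,(a(n)-a(m))$ for all $m\le n$, with $\rho\le1/p^*$. Then a packet of length $w$ has delay at most*
$$E+p^*(\sigma-w)+x(w).$$
*For exact hops, this is attained when $\sigma-w$ is a positive integer multiple of $l^M$.*

*Proof.* The function $\varphi=\psi-p^*$ is convex, vanishes at $0$, and has slopes in $[0,Q]$. Fix $m\le n$. Let $w=l(n)$, and let $u$ be the largest length among packets $m,\dots,n$. Put $\theta_w=w/l^M-1$ and $\kappa=\varphi(\theta_w)/\theta_w\in[0,Q]$, with $\kappa=0$ if $w=l^M$.

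A falling edge of the envelope joins two lengths in $[w,l^M]$. By (5), its slope $\theta$ lies in $[\theta_w,0)$, so convexity gives $\varphi(\theta)\le\kappa\theta$. On every other edge, $\varphi(\theta)\le Q\theta$. Theorem 1 then gives
$$K(m,n)-p^*L(m,n)\le Qu-\kappa(u-w)\le Ql^M-\kappa(l^M-w)=x(w).$$
This proves (1) for the path. For exact hops, the pair $(l^M,w)$ gives equality in (1), by Proposition 2.

For (ii), the traffic constraint gives $p^*L(m,n)\le p^*(\sigma-w)+a(n)-a(m)$. Substituting this into (1) proves the bound. By (6), it is attained by a batch of $(\sigma-w)/l^M$ packets of length $l^M$ followed by one of length $w$. ∎

In the example, concatenating the packetized service curves $c_j(t-l^M/c_j)^+$ of [1] gives the delay bound $10\sigma+13l^M$. Theorem 4 gives $10\sigma+\max\{3w,\ 3l^M-9w\}$.

### B. Credit-Based Shaping for Free

The usual shaping-for-free results say that a shaper does not increase the *worst-case* delay [4], [17], [20]. Here we ask when shaping delays *no packet of any input*. Define
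$$\pi(z)=\inf_{\theta\in\Theta}\{\psi(\theta)-z\theta\},\qquad 0\le z\le Q.\tag{8}$$
Note that $p_j\le\pi(Z_j)\le p^*$.

**Theorem 5.** *In a tandem of standalone CBS hops, replace the idle slopes $I_j$ by $I_j'\in(0,c_j]$. No packet of any input departs later than before if and only if*
$$I_j'\ge1/\pi(Z_j)\quad\text{for every }j,$$
*where $\pi$ is computed from the original tandem. If also $I_j'\le I_j$ for every $j$, no departure time changes. In the setting of Proposition 1, the same holds for the latest departure times.*

*Proof.* In both settings, $E$ and the $Z_j$ do not depend on the idle slopes. By the last part of Theorem 2, no packet is later if and only if $\psi'\le\psi$ on $\Theta$. This holds if and only if $1/I_j'+Z_j\theta\le\psi(\theta)$ on $\Theta$ for each $j$, that is, $1/I_j'\le\pi(Z_j)$. If all $I_j'\le I_j$, then also $\psi'\ge\psi$, and the two tandems are equivalent. ∎

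The conditions on different hops do not interact, so all hops can give up their spare bandwidth at the same time. In the example, $\pi(z)=(1+3z)/4$ on $[1,13]$. Table I compares the result with the fluid model, in which any idle slope at or above the bottleneck rate is free.

**Table I.** Smallest idle slopes that delay no packet, in Mb/s.

| Hop | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Link rate | 100 | 1000 | 1000 | 1000 |
| Fluid model, or equal lengths | 100 | 100 | 100 | 100 |
| Variable lengths (Theorem 5) | 100 | 400 | 4000/7 | 1000 |

### C. Token-Bucket Shaping for Free

Now insert a token-bucket shaper of rate $r$ and size $b\ge l^M$ after hop $i$ of a tandem, where $i=0$ means at the entrance. Put $s=1/r$, $z=Z_{i+1}$, and
$$z_+=\inf_{\theta>0}\frac{\psi(\theta)-s}{\theta},\qquad z_-=\sup_{-1<\theta<0}\frac{\psi(\theta)-s}{\theta}.$$

**Theorem 6.** *Let $l^m=0$. If $r<1/p^*$, the shaper can increase departure times by an unbounded amount. Otherwise, the supremum of the increase over all inputs and packets is $(b^*-b)^+/r$, where*
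$$b^*=l^M\big[1+r\,(z-z_+)^++r\,(z_--z-s)^+\big].$$
*In that case, the shaper changes no departure time of any input if and only if $b\ge b^*$.*

*Proof.* By (2), the output of the shaper is the pointwise maximum of two sequences. One is its input. The other is the output of a link of rate $r$, reduced by $b/r$.

Exact affine servers commute with pointwise maxima and with constant shifts of the arrival times. The new end-to-end departure time is therefore
$$\max\{d(n),\ \tilde d(n)-b/r\},$$
where $\tilde d$ belongs to the tandem with a link of rate $r$ in place of the shaper. The supremum of the increase is $(\Lambda-b/r)^+$, where $\Lambda$ is the lateness of that tandem relative to the original one.

Inserting the link adds $s\theta$ to the lines of hops $j\le i$ and leaves the later lines unchanged. It also contributes the new line $s+(z+s)\theta$. Let $\delta=\tilde\psi-\psi$. Then $\delta(0)=(s-p^*)^+$, and the first claim follows from Theorem 3.

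Let $s\le p^*$, and put $f(\theta)=s+z\theta-\psi(\theta)$. For $\theta>0$,
$$s\theta+f(\theta)\le\delta(\theta)\le s\theta+(f(\theta))^+ .$$
Also $A\ge\tilde Q-Q=s$. Hence $A=s+(z-z_+)^+$.

For $\theta<0$, only the new line can exceed $\psi$, so $(\delta(\theta))^+=(f(\theta)+s\theta)^+$. Hence $B=(z_--z-s)^+$. Theorem 3 now gives $\Lambda=l^M(A+B)=b^*/r$. ∎

For $l^m>0$ there are fewer inputs, so the conditions $r\ge1/p^*$ and $b\ge b^*$ remain sufficient. In the example, a 100 Mb/s shaper has $b^*=l^M$ at the entrance and $b^*=1.3\,l^M$ at the exit.

### D. Packetization of a Message

Finally, suppose that the sender may choose the packet lengths. Wang et al. [21] studied this problem and proposed growing and shrinking fragments for short pipelines. Their model includes per-packet overheads, which ours does not. Without overheads, the function $\pi$ gives the optimum for any number of links. The proof is in Appendix B.

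**Theorem 7.** *A message of $\sigma$ bits is sent through a tandem of links as a batch of $N$ packets. The lengths are unrestricted, that is, $l^m=0$ and $l^M\ge\sigma$. There are numbers $Q=z_0\ge z_1\ge\dots\ge z_{N-1}=\mu\ge p^*$ such that*
$$z_{n-1}=z_n+\mu-\pi(z_n),\qquad1\le n<N.\tag{9}$$
*The least possible delivery time is $E+\mu\sigma$. It is attained by lengths with $l(n+1)=(1+\theta_n)\,l(n)$, where $\theta_1\ge\dots\ge\theta_{N-1}$ and $\theta_n$ attains the infimum (8) for $z=z_n$.*

The problem thus reduces to finding the single number $\mu$. In the example, it is optimal for every $N$ to make each packet a quarter as long as its predecessor.

## VII. Concluding Remarks

With variable packet lengths, a path of links and credit-based shapers reveals more than its bottleneck. We have shown that its end-to-end behavior is described exactly by two constants and the gap function on $\Theta$, and that packet pairs measure all three. This description tells when two paths are interchangeable, how much later one can be than the other, and how much shaping can be added at no cost to any packet.

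The analysis assumes affine hops, apart from the one token bucket in Theorem 6, and no traffic joining the flow's queues. The formulas of Theorems 3 and 6 are exact for arbitrarily short packets. For a positive minimum length, we have proved them only as upper bounds.

## References

[1] Y. Jiang, "Network calculus bounds for time-sensitive networks: A revisit," arXiv:2403.13656, March 2024.

[2] IEEE Std 802.1Q-2022, *Bridges and Bridged Networks*, 2022.

[3] C.-S. Chang, *Performance Guarantees in Communication Networks*. Springer, 2000.

[4] J.-Y. Le Boudec and P. Thiran, *Network Calculus*. Springer, 2001.

[5] J. Liebeherr, M. Fidler, and S. Valaee, "A system-theoretic approach to bandwidth estimation," *IEEE/ACM Trans. Networking*, vol. 18, 2010.

[6] H. D. Friedman, "Reduction methods for tandem queuing systems," *Operations Research*, vol. 13, 1965.

[7] B. Avi-Itzhak, "A sequence of service stations with arbitrary input and regular service times," *Management Science*, vol. 11, 1965.

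[8] P. Goyal, S. S. Lam, and H. M. Vin, "Determining end-to-end delay bounds in heterogeneous networks," *Multimedia Systems*, vol. 5, 1997.

[9] E. Mohammadpour, E. Stai, and J.-Y. Le Boudec, "Improved delay bound for a service curve element with known transmission rate," arXiv:1905.04956, 2019.

[10] Y. Jiang, "Beyond virtual delay: Improving packet delay bound in network calculus," arXiv:2606.13631, 2026.

[11] S. Hou and H. Hoogeveen, "The three-machine proportionate flow shop problem with unequal machine speeds," *Operations Research Letters*, vol. 31, 2003.

[12] S. Keshav, "A control-theoretic approach to flow control," in *Proc. ACM SIGCOMM*, 1991.

[13] K. Lai and M. Baker, "Measuring link bandwidths using a deterministic model of packet delay," in *Proc. ACM SIGCOMM*, 2000.

[14] A. Pásztor and D. Veitch, "The packet size dependence of packet pair like methods," in *Proc. IWQoS*, 2002.

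[15] J. B. Sidney, "Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs," *Operations Research*, vol. 23, 1975.

[16] "Sightseeing in Kyoto," Japanese Olympiad in Informatics, Spring Training Camp, 2022.

[17] J. Specht and S. Samii, "Urgency-based scheduler for time-sensitive switched Ethernet networks," in *Proc. ECRTS*, 2016.

[18] J.-Y. Le Boudec, "Some properties of variable length packet shapers," *IEEE/ACM Trans. Networking*, vol. 10, 2002.

[19] E. Lutwak, "Containment and circumscribing simplices," *Discrete & Computational Geometry*, vol. 19, 1998.

[20] J.-Y. Le Boudec, "A theory of traffic regulators for deterministic networks with application to interleaved regulators," *IEEE/ACM Trans. Networking*, vol. 26, 2018.

[21] R. Y. Wang, A. Krishnamurthy, R. P. Martin, T. E. Anderson, and D. E. Culler, "Towards a theory of optimal communication pipelines," Tech. Rep. UCB/CSD-98-981, University of California, Berkeley, 1998.

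## Appendix

### A. Proof of Proposition 1

By [1, Theorem 5], each hop is an affine server with the stated parameters, so (3) is an upper bound.

For the converse, choose indices $k_0\le\dots\le k_H=n$ that attain the maxima in (3) and (4). We construct the lower-priority traffic one hop at a time. Let $d_j$ denote the resulting departure times from hop $j$, with $d_0=a$.

Given $d_{j-1}$, first run hop $j$ without lower-priority traffic. It is then a standalone CBS, so packet $k_j$ leaves no earlier than
$$d_{j-1}(k_{j-1})+p_jL(k_{j-1},k_j)+q_jl(k_j).$$
Let $t$ be the start of the maximal run of back-to-back transmissions that contains this packet. The link is idle on $[t-\epsilon,t)$ for all small $\epsilon>0$.

If $e_j>0$, let a lower-priority packet of maximum length arrive at $t-\epsilon$. It starts at once and occupies the link until $t-\epsilon+e_j$. All packets of the run, up to and including $k_j$, must now be sent after that time. Hence
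$$d_j(k_j)\ge d_{j-1}(k_{j-1})+p_jL(k_{j-1},k_j)+q_jl(k_j)+e_j-\epsilon .$$
If $e_j=0$, this holds without any lower-priority packet. Summing over $j$, with $\epsilon$ arbitrarily small at each hop, completes the proof. ∎

### B. Proof of Theorem 7

*Properties of $\pi$.* For links, $p_j=q_j>0$, so the line of hop $j$ has the value $-Z_{j+1}$ at $\theta=-1$. Near $-1$, the function $\psi$ is therefore the line of hop $H$, whose slope is $q_H\le p^*$. For large $\theta$, the slope of $\psi$ is $Q$.

It follows that there is a compact interval $J\subset(-1,\infty)$ in which the infimum (8) is attained for every $z\in[p^*,Q]$. On $[p^*,Q]$ we then have the following.

- The function $\pi$ is continuous, and $\pi\le\psi(0)=p^*$.
- The least minimizer in $J$ is nondecreasing in $z$, because $\psi$ is convex.
- The function $z-\pi(z)=\max_{\theta\in J}\{z(1+\theta)-\psi(\theta)\}$ is nondecreasing.

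Let $z^*=Z_j$ for a bottleneck link $j$. Then $z^*\in[p^*,Q]$ and $\pi(z^*)=p^*$.

*Existence.* Extend $\pi$ by $\pi(z)=\pi(Q)$ for $z>Q$. For $\mu\in[p^*,Q]$, run (9) backward from $z_{N-1}=\mu$. Then $z_{n-1}\ge z_n$, and $z_0$ depends continuously on $\mu$.

For $\mu=Q$ we get $z_0\ge Q$. For $\mu=p^*$, the map $z\mapsto z+\mu-\pi(z)$ is nondecreasing and fixes $z^*\ge\mu$, so $z_0\le z^*\le Q$. Some $\mu$ therefore gives $z_0=Q$, and then all $z_n$ lie in $[p^*,Q]$.

*Optimality.* Take any batch of $N$ packets with total length $\sigma$. Let $\lambda$ be its envelope, and put $y_n=\lambda(L(n))\ge l(n)$. On $[L(n),L(n+1)]$, use the inequality $\psi(\theta)\ge\pi(z_n)+z_n\theta$. Theorem 1, summation by parts and (9) give
$$\begin{aligned}
K(1,N)&\ge z_0y_1+\sum_{n<N}\big[\pi(z_n)l(n)+z_n(y_{n+1}-y_n)\big]\\
&=\sum_{n<N}\big[\pi(z_n)l(n)+(z_{n-1}-z_n)y_n\big]+z_{N-1}y_N\\
&\ge\mu\sum_{n\le N}l(n)=\mu\sigma .
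\end{aligned}$$

Now let $\theta_n$ be the least minimizer in $J$ for $z_n$, so that $\theta_1\ge\dots\ge\theta_{N-1}>-1$. Set $l(n+1)=(1+\theta_n)l(n)$, and scale the lengths to total $\sigma$. The segments joining consecutive points $(L(n),l(n))$ have the nonincreasing slopes $\theta_n$, so they form the envelope. Both inequalities above are then equalities, and $d(N)=E+\mu\sigma$. ∎
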